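# A Short Proof of a Corrected Quantum Set Intersection Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze the algorithm of Salman, Even and Baram, which seeks a common element of two sets $K,M$ of $n$-bit patterns by alternating their Grover iterations. Their main theorem is false as stated. We correct it and give a short proof that computes no eigenvectors. With $N=2^n$, if $1\le |K\cap M|\le N/4$ and $|M|<N$, their success bound holds up to an additive loss of $O(|K\triangle M|/N)$. If also $|K\cup M|/N\to0$, the success probability tends to 1, but every number of iterations fails with probability at least $(1-o(1))|K\triangle M|/N$.

## I. INTRODUCTION

Set intersection asks for a pattern that two given oracles both accept. In an associative memory, one oracle recognizes the stored patterns $M$ and the other recognizes the possible completions $K$ of a query.

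Quantum algorithms for this task are of two kinds. Some combine the oracles into one and run Grover's search or an exact variant of it [Gro96, BBHT96, MZL26]. Others use the oracles separately, either in alternation [SEB, SB12, Tul12] or in random order [DLM26].

In this paper we revisit Theorem 1 of [SEB], which describes the stopping time and success probability of the alternating algorithm. **Each of its three assertions is false in general, so it cannot be proved as printed.** We prove a formula for the amplitude that holds whenever $K\cap M\neq\emptyset$. From it we derive corrected versions of all three assertions for $|K\cap M|\le N/4$ and $|M|<N$. Larger intersections need no search (Observation 1).

The idea is that the iteration rotates two planes, one slowly and one quickly. The distance that a vector moves in one step reveals how much of it lies in each plane, so the planes never have to be found.

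### A. Grover's Quantum Search Algorithm

Let $s$ be the uniform superposition of the $N=2^n$ basis states, and let $D=2ss^{\mathsf T}-I$. For a set $X$, let $\Pi_X$ be the projector on its basis states and let $I_X=I-2\Pi_X$ be its phase oracle. Grover's algorithm applies $DI_X$ repeatedly to $s$ and then measures. All vectors below are real.

### B. Notation

Write $k=|K|$, $m=|M|$ and $r=|K\cap M|\geq1$, and put

$$a=\frac rN,\qquad b=\frac{k-r}N,\qquad c=\frac{m-r}N,\qquad d=1-a-b-c,$$

$$\delta=b+c=\frac{|K\triangle M|}{N},\qquad h=4a(b+d)=\frac{4r(N-m)}{N^2},\qquad \theta=\arcsin\sqrt a .$$

The constants in $O(\cdot)$ are absolute: they do not depend on $N$, $K$, $M$ or the number of iterations. We do not compute them.

## II. ANALYZING A ROTATION IN FOUR DIMENSIONS

Let $Q$ be a real orthogonal $4\times4$ matrix of determinant 1. By the normal form of orthogonal matrices, $\mathbb R^4$ is the orthogonal sum of two planes that $Q$ rotates by angles $0\le w_1\le w_2\le\pi$. Put $\sigma_j=\sin^2(w_j/2)$, and write $v_j$ for the component of a vector $v$ in plane $j$.

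On plane $j$, the matrix $\frac14(I-Q)^{\mathsf T}(I-Q)$ acts as the scalar $\sigma_j$. Hence every unit vector $v$ satisfies

$$\tfrac14\|v-Qv\|^2=\sigma_1+(\sigma_2-\sigma_1)\|v_2\|^2. \tag{1}$$

For unit vectors $e$ and $s$, put $p=\|e_2\|^2$ and $q=\|s_2\|^2$. Adding the contributions of the two planes gives phases $\phi_1,\phi_2$ such that, for every integer $t$,

$$\langle e,Q^ts\rangle=\sqrt{(1-p)(1-q)}\,\sin(w_1t+\phi_1)+\sqrt{pq}\,\sin(w_2t+\phi_2). \tag{2}$$

## III. INTERSECTION VIA ALTERNATING ORACLES

**Algorithm 1** (the iteration of [SEB])

*Given:* the oracles $I_K$, $I_M$ and a number of iterations $t$.

1. Prepare $s$.
2. Apply $Q=DI_MDI_K$ a total of $t$ times.
3. Measure.

Let $\Pr(t)$ be the probability that the outcome lies in $K\cap M$. As in [SEB], take as coordinates the uniform superpositions over $K\cap M$, $K\setminus M$, $M\setminus K$ and the remaining patterns. Their span contains $s$ and is preserved by $D$, $I_K$ and $I_M$. In these coordinates,

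$$s=(\sqrt a,\sqrt b,\sqrt c,\sqrt d)^{\mathsf T},\qquad I_K=\operatorname{diag}(-1,-1,1,1),\qquad I_M=\operatorname{diag}(-1,1,-1,1).$$

If one of the four sets is empty, we keep its coordinate, which then stays zero. With $e=(1,0,0,0)^{\mathsf T}$ we have

$$\Pr(t)=A(t)^2,\qquad A(t)=\langle e,Q^ts\rangle .$$

### 1. The Original Statement

For $m<N$, define

$$w_0=\arccos(1-2h)=2\arcsin\sqrt h,\qquad T=\text{an integer nearest to }\frac{\pi/2-\theta}{w_0}. \tag{3}$$

Theorem 1 of [SEB] states this quotient without rounding. It asserts that

- (i) $T$ maximizes $\Pr(t)$;
- (ii) $\Pr(T)\ge(1-h)^2$;
- (iii) $\Pr(T)\to1$ whenever $r/N\to0$.

### 2. A Counterexample

Let $K$ be a proper subset of $M$, so that $b=0$, and put $f=(0,0,1-2d,2\sqrt{cd})^{\mathsf T}$. Then $\langle f,s\rangle=\sqrt c$ and $\|f\|^2=1-4ad\le1$. We have $I_Kf=f$, and $Df=2\sqrt c\,s-f$ is supported on $M$. Therefore $Qf=-f$, and $|\langle f,Q^ts\rangle|=\sqrt c$ for all $t$. Since $f\perp e$,

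$$\Pr(t)\le 1-c\qquad\text{for every }t. \tag{4}$$

Take $r=k=1$ and $m=N/4$. Eq. 4 gives $\Pr(t)\le 3/4+1/N$, which is less than $(1-h)^2=(1-3/N)^2$ for all $N\ge32$. Thus (ii) and (iii) fail however $T$ is chosen or rounded. Sec. VI refutes (i).

## IV. ANALYSIS OF THE QUANTUM INTERSECTION ALGORITHM

The first theorem describes the amplitude for sets of any size with nonempty intersection.

**Theorem 1** *The amplitude $A(t)$ is given by Eq. 2, with $\sigma_j=\sin^2(w_j/2)$ and $p,q\in[0,1]$ satisfying*

$$\sigma_1\sigma_2=4ad,\qquad \sigma_1+\sigma_2=1+4ad-4bc, \tag{5}$$

$$(\sigma_2-\sigma_1)\,p=h-\sigma_1,\qquad (\sigma_2-\sigma_1)\,q=\delta-(1-\sigma_2). \tag{6}$$

**Proof of Theorem 1** The $4\times4$ matrix $Q$ is orthogonal with determinant 1, so Sec. II applies. We have $I-Q=2DI_ML$, where

$$L=D\Pi_K-\Pi_MD=\begin{pmatrix}0&0&-2\sqrt{ac}&-2\sqrt{ad}\\ 2\sqrt{ab}&2b-1&0&0\\ 0&0&1-2c&-2\sqrt{cd}\\ 2\sqrt{ad}&2\sqrt{bd}&0&0\end{pmatrix}.$$

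Since $DI_M$ is orthogonal, $L^{\mathsf T}L$ has eigenvalues $\sigma_1,\sigma_1,\sigma_2,\sigma_2$, and the left side of Eq. 1 equals $\|Lv\|^2$.

Up to the order of its rows, $L$ consists of two $2\times2$ blocks. Each has determinant $2\sqrt{ad}$, and the squares of its entries sum to $1+4ad-4bc$. The determinant and trace of $L^{\mathsf T}L$ therefore give Eq. 5.

The first column of $L$ gives $\|Le\|^2=h$. Since $Ds=s$, we have $Ls=D\Pi_Ks-\Pi_Ms$, so

$$\|Ls\|^2=(a+b)+(a+c)-2\big[2(a+b)(a+c)-a\big]=\delta+4ad-4bc=\delta+\sigma_1+\sigma_2-1 .$$

Eq. 1 with $v=e$ and $v=s$ now gives Eq. 6. $\square$

The second theorem is the corrected statement. Eqs. 8, 9 and 10 replace (i), (ii) and (iii), respectively.

**Theorem 2** *Let $1\le r\le N/4$ and $m<N$, let $T$ be as in Eq. 3, and put $\varepsilon=\delta(\sqrt a+\delta)$. Then, uniformly in $t$,*

$$\Pr(t)=(1-\delta)\sin^2(w_1t+\theta)+O(\varepsilon). \tag{7}$$

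*Moreover,*

$$\Pr(T)\ge\sup_t\Pr(t)-h-O(\varepsilon), \tag{8}$$

$$\Pr(T)\ge1-h-\delta-O(\varepsilon), \tag{9}$$

$$\Pr(T)\to1\quad\text{whenever }|K\cup M|/N\to0. \tag{10}$$

**Proof of Theorem 2** We may assume that $\delta$ is below a small absolute constant. Otherwise $\varepsilon$ is bounded away from zero, and Eqs. 7–9 are trivial.

*The amplitude.* From $\sigma_2\le1$ and $p\ge0$, Theorem 1 gives

$$4ad\le\sigma_1\le h=4ad+4ab\le 4a(1-a)\le\tfrac34 . \tag{11}$$

By Eq. 5, $(1-\sigma_1)(1-\sigma_2)=4bc\le\delta^2$, so $1-\sigma_2\le4\delta^2$. Thus $\sigma_2-\sigma_1$ is at least $1/8$ and equals $1-O(a+\delta^2)$. Eq. 6 yields $p=O(a\delta)$ and $q=\delta+O(\varepsilon)$. Hence, with $R=\sqrt{(1-p)(1-q)}$,

$$A(t)=R\sin(w_1t+\phi_1)+O(\sqrt a\,\delta),\qquad R^2=1-\delta+O(\varepsilon). \tag{12}$$

*The phase.* Since $A(0)=\sqrt a\le1/2$, the phase $\phi_1$ is within $O(\sqrt a\,\delta)$ of $\theta$ or of $\pi-\theta$, modulo $2\pi$. In the second case Eq. 12 would give $A(-1)\ge-O(\sqrt a\,\delta)$, because $\theta+w_1\le\pi/6+2\pi/3<\pi$. But

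$$A(-1)=-\langle e,DI_Ms\rangle=-\sqrt a\,(3-4a-4c)\le-\sqrt a .$$

So the first case holds, and squaring Eq. 12 proves Eq. 7.

*The stopping time.* By Eq. 11, $\sin(w_1/2)=(1-O(\delta))\sin(w_0/2)$, and both sines are at most $\sqrt3/2$. Hence $w_1=(1-O(\delta))w_0$. Eq. 3 gives $|w_0T+\theta-\pi/2|\le w_0/2$, and in particular $w_0T\le\pi$. Therefore

$$|\cos(w_1T+\theta)|\le\sin(w_0/2)+O(\delta)=\sqrt h+O(\delta).$$

The square of the right side is $h+O(\varepsilon)$, so Eq. 7 gives Eq. 9. Eq. 7 also gives $\sup_t\Pr(t)\le1-\delta+O(\varepsilon)$, and Eq. 8 follows. Finally, $h$, $\delta$ and $\varepsilon$ tend to zero with $|K\cup M|/N=a+\delta$, which proves Eq. 10. $\square$

The following observations show how much of the original statement survives, and that the corrections are needed.

**Observation 1** *Let $|K\cup M|/N\to0$. Then $\Pr(t)\le1-(1-o(1))\delta$ for all $t$. The original bound (ii) eventually holds if $|K\triangle M|\le3r$, and eventually fails for every $t$ if $|K\triangle M|\ge9r$. At the other extreme, if $r\ge N/4$, then already $\Pr(0)\ge1-h-4\delta$.*

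The first claims follow from Eqs. 7 and 9, since $\varepsilon=o(1)\,\delta$ and $(1-h)^2=1-(8+o(1))a$. For the last, $1-h=(1-2a)^2+4ac$, and $(1-2a)^2\le a=\Pr(0)$ when $a\geq1/4$.

**Observation 2** *Let $a\to0$, $b\to\beta$ and $c\to\gamma$, with $\beta+\gamma<1$. Then, uniformly in $t$,*

$$\Pr(t)=\rho\sin^2(w_1t)+o(1),\qquad\text{where }\ \rho=\frac{1-\beta-\gamma}{1-4\beta\gamma},\quad w_1\sim4\sqrt{a\rho}. \tag{13}$$

*Thus $\sup_t\Pr(t)\to\rho$, and this limit equals 1 only when $\beta=\gamma=0$.*

Indeed, $\sigma_1\le h\to0$, so Eq. 5 gives $\sigma_2\to1-4\beta\gamma>0$ and $\sigma_1\sim4a\rho$. Eq. 6 gives $p\to0$ and $q\to1-\rho$. Since $A(0)\to0$ and $\rho>0$, we have $\sin\phi_1\to0$, and Eq. 13 follows. Finally, $4\beta\gamma\le(\beta+\gamma)^2<\beta+\gamma$ unless $\beta=\gamma=0$.

In particular, if $|K\cup M|/N\to0$, Eq. 13 shows that the count $\lfloor\frac\pi8\sqrt{N/r}\rfloor$ used in the algorithm of [SEB] also succeeds with probability tending to 1.

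## V. COMPARISON TO PREVIOUS ANALYSES

The four-dimensional subspace comes from [SEB]. Their argument multiplies two dense matrices and takes the rotation angles from diagonal entries of the product; for instance, $\cos w_0=\langle e,Qe\rangle$. It then treats $A(t)$ as one sinusoid of amplitude 1, which amounts to setting $p=q=0$. Both steps are valid when $K=M$, where $\delta=\varepsilon=0$ and Theorem 2 gives (ii).

A revised version appeared as [SB12]. As we recall it, that version uses the true eigenvalue and states the success probability only approximately, for small sets. We have not checked its wording, and our counterexamples concern the statement in [SEB].

The closest earlier work is by Tulsi [Tul12]. He forms the matrix $Q$, splits $Q+Q^{\mathsf T}$ into blocks, constructs and normalizes four complex eigenvectors, and expands $s$ and $e$ in them. This gives the exact angles, a two-frequency formula with explicit phases, and the asymptotic value of $w_1$ in Eq. 13. We claim no novelty for these. For small sets, he then uses truncated expansions to obtain the amplitude up to an error of order $\sqrt{|K\cup M|/N}$.

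Our proof uses the same symmetric operator, since $4L^{\mathsf T}L=2I-Q-Q^{\mathsf T}$. The simplification is to work with its sparse factor $L$ and to read the weights from the two norms $\|Le\|$ and $\|Ls\|$. This removes the dense matrix product and all the eigenvectors. It also gives the leading term of the loss, with an error bound uniform in $t$.

Decomposing a product of reflections into planes goes back to Jordan [Jor75] and is standard for quantum walks [Sze04]. Eq. 1 is an elementary relative of the effective spectral gap lemma of [LMR+11].

Dong, Li and Ma [DLM26] analyze a different algorithm, which picks an oracle at random at each step. They prove success probability at least $1-4a-2\delta/\sqrt a$ when $N>(|K\cup M|+r)^2/r$.

## VI. NUMERICAL EXAMPLES

To refute (i), let $M$ be a single element of $K$, with $k=N/4$. Then $\rho=3/4$ and $w_0\sim4\sqrt a$. Eq. 13 gives

$$\Pr(T)\to\tfrac34\sin^2(\sqrt3\,\pi/4)\approx0.717,\qquad \sup_t\Pr(t)\to0.75 .$$

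The first peak occurs at about $2T/\sqrt3$, rather than at $T$.

The simulations in [SEB] agree with the corrected theory. For $N=2^{30}$, $k=2^8$ and $m=2^{25},2^{26},2^{27}$, they report success rates of 96.8%, 93.5% and 86.7%. At their algorithm's iteration count, the limit in Eq. 13 is $\rho\sin^2(\frac\pi2\sqrt\rho)$ with $\rho=1-m/N$. This evaluates to 96.8%, 93.5% and 86.6%.

## VII. CONCLUSIONS

The main theorem of [SEB] overlooks the part of the initial state that lies in the quickly rotating plane. One sparse matrix and two norms suffice to measure that part. For small intersecting sets it costs about $|K\triangle M|/N$ in success probability, and the algorithm succeeds with probability tending to 1 when $|K\cup M|=o(N)$.
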